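\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathpazo,enumerate,geometry,natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\emph{#1.} }{\ \hfill $\square$ \vspace{5pt}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{The shape and size of cores and effective top-partition collections under externalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which non-empty sets of partitions can be the core, or an effective top-partition collection, of a coalition formation problem with externalities, when preferences are unrestricted and agents may stay alone. First, we show that a set is the myopic core of some problem if and only if none of its members results from another by dissolving one coalition. We then study the possible effective collections, which turn out to be exactly the possible weak myopic cores. If coalitions have at most two members, the only further obstruction is an exchange of partners between two pairs. If all coalitions are admissible, recognizing these collections is NP-complete. In that setting, the largest myopic core contains a fraction $1/2+o(1)$ of the partitions of $n$ agents, whereas the largest effective collection contains a fraction $\exp(-(\log n)^{2+o(1)})$.

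\medskip
\noindent Economic Literature Classification Numbers: C71, C78, D62.
\end{abstract}

\section{Introduction}

We study what the core of a coalition formation problem can look like when there are externalities. In such a problem agents rank entire partitions. A firm that joins a research consortium, for instance, may care about the consortia of its rivals as much as about its own. Expectations are \emph{myopic} if deviating agents assume that their former partners are left alone and that nothing else changes.\footnote{This is the $\gamma$-model of \cite{hart}.}

With these expectations stable outcomes need not exist, even in marriage problems \citep{sasaki}. Building on \cite{banerjee} and \cite{mumcu}, \cite{bfn} give a sufficient condition for existence. A \emph{top-partition collection} is a set of partitions that everyone ranks above all others. It is \emph{effective} if, for any two of its members, each contains a coalition that is absent from the other and unanimously prefers it to the other. They prove that an effective collection equals the core, and that a weaker condition, \emph{weak effectiveness}, makes all members of the collection stable.

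This leaves a natural question. Which sets of partitions can be effective collections, and how large can they be? There is reason to expect them to be small. A collection with $q$ members needs $q(q-1)$ unanimous agreements, all drawn from one ranking per agent. Moreover, \cite{bfn} show that an effective collection is a single partition when agents care first about their own coalition. We take up the question for unrestricted preferences, assuming that every agent may stay alone, and we compare the answer with the one for the core itself.

We begin with the core. A non-empty set of partitions is the core of some problem if and only if none of its members is obtained from another by dissolving exactly one coalition into singletons. The same condition describes the possible weak effective collections (Theorem \ref{thm:core}). When all coalitions are admissible, the largest core contains asymptotically one half of all partitions (Theorem \ref{thm:half}).

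Next we consider effective collections in matching problems, where coalitions have at most two members. Just one more obstruction appears: two matchings cannot differ only by an exchange of partners between two pairs (Theorem \ref{thm:matching}). In a marriage problem with $m\geq2$ agents on each side and all couples admissible, the largest effective collection of perfect matchings therefore has exactly $m!/2$ members (Corollary \ref{cor:marriage}).

The closest earlier work concerns marriage problems without externalities. There, \cite{echenique} characterizes the sets of matchings that can be simultaneously stable, and \cite{kalyanaraman} prove that recognizing them is NP-complete. The number of stable matchings is at most exponential in $m$ \citep{karlin}. With externalities, in contrast, it suffices to inspect two matchings at a time, and factorially many can be in the core even under effectiveness.

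The picture changes when all coalitions are admissible. Recognizing the possible effective collections is then NP-complete (Theorem \ref{thm:np}). Our main result nevertheless determines their maximum size closely. If $B_n$ is the number of partitions of $n$ agents, the largest effective collection has
\[
B_n\exp\left(-(\log n)^{2+o(1)}\right)
\]
members (Theorem \ref{thm:size}). Since $\log B_n\sim n\log n$, effective collections can be enormous. Yet their share of all partitions falls faster than any power of $1/n$, so they cannot account for the largest cores. The construction combines lexicographic preferences with the Gilbert--Varshamov argument from coding theory. The opposite bound iterates a sampling argument adapted from \cite{alon}.\footnote{The obstruction behind this bound is a pair of partitions that, once their common coalitions are removed, are \emph{qualitatively independent}: each coalition of one meets each coalition of the other. \cite{gargano} study families in which all pairs are qualitatively independent. Here we bound families in which no such pair occurs.}

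Finally, we turn to the \emph{weak myopic core} of \cite{bfn}, in which abandoned agents need not become singletons. They show that an effective collection equals this core as well. Conversely, every non-empty weak myopic core is an effective collection of some problem (Theorem \ref{thm:weak}). Our results on effective collections are thus also results on this solution concept.

Section \ref{sec:model} contains the definitions. Subsection \ref{sec:core} treats the core, Subsection \ref{sec:matching} matching problems, and Subsection \ref{sec:general} problems in which all coalitions are admissible. Section \ref{sec:weak} deals with the weak myopic core, and Section \ref{sec:conclusions} concludes.

\section{The model}\label{sec:model}

We use the model of \cite{bfn}. There is a set $N=\{1,\ldots,n\}$ of agents and a family $\K$ of non-empty subsets of $N$, the admissible coalitions. \emph{Throughout, $\K$ contains all singletons.} The set of partitions of $N$ into admissible coalitions is $\Pi$, and $\pi(i)$ is the coalition of agent $i$ in $\pi$. We regard a partition as a set of coalitions, so $\pi\setminus\pi'$ consists of the coalitions of $\pi$ that do not occur in $\pi'$. Note that $\pi\setminus\pi'$ and $\pi'\setminus\pi$ cover the same agents.

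A \emph{problem} $(\K,\succsim)$ gives each agent $i$ a complete and transitive preference $\succsim_i$ over $\Pi$ such that $\pi\sim_i\pi'$ only if $\pi(i)=\pi'(i)$. This is the unrestricted domain $\mathcal{R}$ of \cite{bfn}. When we say ``for some problem'', $N$ and $\K$ are fixed and only preferences vary.

A set $T\subseteq N$, which need not belong to $\K$, \emph{(myopically) blocks $\pi$ via $\pi'$} if:
\begin{enumerate}[(i)]
\item every member of $T$ weakly prefers $\pi'$ to $\pi$,
\item some member of $T$ strictly prefers $\pi'$ to $\pi$,
\item every $i\notin T$ with $\pi(i)\cap T\neq\emptyset$ is a singleton in $\pi'$, and
\item every coalition of $\pi$ disjoint from $T$ belongs to $\pi'$.
\end{enumerate}
The \textbf{core} $\mathcal{C}$ consists of the unblocked partitions. The \textbf{stable set} $\mathcal{S}\supseteq\mathcal{C}$ consists of the partitions not blocked by any $T$ via a partition $\pi'$ with $T\in\pi'$.

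By (iii) and (iv), an agent outside $T$ either becomes a singleton or keeps her coalition. This gives the first assertion below; the second restates (iv).

\begin{remark}\label{rem:block}
If $T$ blocks $\pi$ via $\pi'$, then $T$ contains every non-singleton coalition of $\pi'\setminus\pi$, and $T$ meets every coalition of $\pi\setminus\pi'$.
\end{remark}

Say that a coalition $S$ \emph{defends $\pi$ against $\pi'$} if $S\in\pi\setminus\pi'$ and $\pi\succ_i\pi'$ for each $i\in S$.

\begin{definition}
A non-empty set $\V\subseteq\Pi$ is a \textbf{top-partition collection} if every agent ranks all members of $\V$ above all other partitions. Such a collection is
\begin{enumerate}[(a)]
\item \textbf{effective} if, for all distinct $\pi,\pi'\in\V$, some coalition defends $\pi$ against $\pi'$;
\item \textbf{weak effective} if, for all distinct $\pi,\pi'\in\V$ and each $T\in\pi'$ satisfying (iii) and (iv), some member of $T$ strictly prefers $\pi$ to $\pi'$.
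\end{enumerate}
\end{definition}

Our constructions use the following preferences. Fix a linear order on $\K$, called the \emph{priority order}, and for each $S\in\K$ a set $F(S)\subseteq N$ of \emph{supporters}. The \emph{leading coalition} of two distinct partitions is the first coalition in the priority order that belongs to exactly one of them.

\begin{definition}
The \textbf{priority rankings} compare distinct partitions as follows. If their leading coalition is $S$, the agents in $F(S)$ prefer the partition that contains $S$, and all other agents prefer the one that does not.
\end{definition}

These rankings are linear orders. Indeed, let agent $i$ assign to $\pi$ the vector indexed by $\K$ whose entry at $S$ is $0$ if $S\notin\pi$, is $1$ if $S\in\pi$ and $i\in F(S)$, and is $-1$ otherwise. Her ranking is the lexicographic order of these vectors.

Given one linear order on $\V$ for each agent, we \emph{put $\V$ on top} by listing the remaining partitions below $\V$ in any strict order. The result is a problem with strict preferences in which $\V$ is a top-partition collection.

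Lastly, logarithms are natural and $B_n$ denotes the number of partitions of an $n$-element set. Let $r=r(n)$ be the positive solution of $re^r=n$, so that $r\sim\log n$ and $r\leq\log n$ for $n\geq3$. We use the classical estimates (\citealp{moser}; \citealp[Chapter VIII]{flajolet})
\begin{equation}\label{eq:bell}
\frac{nB_{n-1}}{B_n}\sim\log n
\qquad\text{and}\qquad
B_n=\Theta\left(\frac{n!\,\exp(e^r-1)}{r^n\sqrt{n\log n}}\right).
\end{equation}

\section{Results}

\subsection{Cores and weak effective collections}\label{sec:core}

One elementary move turns out to govern which sets can be cores.

\begin{definition}
A partition $\pi'$ is a \textbf{dissolution} of $\pi$ if it is obtained by replacing exactly one non-singleton coalition of $\pi$ with the singletons of its members.
\end{definition}

\begin{theorem}\label{thm:core}
For a non-empty set $\V\subseteq\Pi$, the following are equivalent:
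\begin{enumerate}[(a)]
\item $\V=\mathcal{C}$ for some problem;
\item $\V\subseteq\mathcal{S}$ for some problem;
\item $\V$ is a weak effective top-partition collection for some problem;
\item no member of $\V$ is a dissolution of another.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (a) implies (b). Suppose that (d) fails, so that $\pi'\in\V$ is obtained from $\pi\in\V$ by dissolving $S$, and consider any problem. No member of $S$ is indifferent between $\pi$ and $\pi'$. If some $i\in S$ prefers $\pi'$, then $\{i\}\in\pi'$ blocks $\pi$ via $\pi'$. Otherwise $S\in\pi$ blocks $\pi'$ via $\pi$. In either case $\V$ is neither contained in $\mathcal{S}$ nor weak effective. Hence each of (b) and (c) implies (d).

Now assume (d). Take a priority order in which non-singleton coalitions come first, and let
\[
F(S)=N\setminus\{\min S\}.
\]
Thus each coalition is opposed by one of its own members and supported by everyone else. Restrict the priority rankings to $\V$ and put $\V$ on top. Every partition outside $\V$ is blocked by $N$ via any member of $\V$.

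Suppose that $T$ blocks some $\pi\in\V$ via $\pi'$. Then $\pi'\in\V\setminus\{\pi\}$, and all members of $T$ strictly prefer $\pi'$. A partition is determined by its non-singleton coalitions, so the leading coalition $S$ of $\pi$ and $\pi'$ is not a singleton. Let $i=\min S$. We distinguish two cases.
\begin{enumerate}
\item[\textbf{1.}] $\boldsymbol{S\in\pi'}$\textbf{.} By Remark \ref{rem:block}, $i\in T$. But $i\notin F(S)$, so she prefers $\pi$, a contradiction.
\item[\textbf{2.}] $\boldsymbol{S\in\pi}$\textbf{.} Only $i$ prefers $\pi'$, so $T=\{i\}$. By Remark \ref{rem:block}, $\pi\setminus\pi'=\{S\}$ and $\pi'\setminus\pi$ consists of singletons. So $\pi'$ is a dissolution of $\pi$, contradicting (d).
\end{enumerate}
Therefore $\mathcal{C}=\V$, which gives (a). In the same problem, take distinct $\pi,\pi'\in\V$ and $T\in\pi'$ satisfying (iii) and (iv). Since $T$ does not block $\pi$ and preferences are strict, some member of $T$ prefers $\pi$. This gives (c).
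\end{proof}

The characterization lets us compute how large a core can be.

\begin{theorem}\label{thm:half}
For every $\K$, some problem has $|\mathcal{C}|\geq|\Pi|/2$. If all coalitions are admissible, the maximum size of a core is $(1/2+o(1))B_n$ as $n\to\infty$. The same holds for stable sets and for weak effective collections.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:core}, the three maxima coincide. Split $\Pi$ according to the parity of the number of non-singleton coalitions. A dissolution changes this parity, so the larger class satisfies (d).

For the upper bound, let all coalitions be admissible. Write $L=\log n$, and let $X_t$ be the number of coalitions of size $t$ in a uniformly random partition. By \eqref{eq:bell}, $a_t:=n(n-1)\cdots(n-t+1)B_{n-t}/B_n\sim L^t$ for each fixed $t$. Direct counting gives
\[
\E X_1=a_1,\quad \E[X_1(X_1-1)]=a_2,\quad \E X_2=\frac{a_2}{2},\quad \E[X_2(X_2-1)]=\frac{a_4}{4}.
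\]
By Chebyshev's inequality, $X_1/L\to1$ and $X_2/L^2\to1/2$ in probability.

Join two partitions by an edge if one is obtained from the other by dissolving a coalition of size two. This graph has $B_n\E X_2$ edges, and the degree of a partition is $X_2+\binom{X_1}{2}$. So, for fixed $\varepsilon\in(0,1)$, all but $o(B_n)$ partitions have degree at least $(1-\varepsilon)L^2$. If $\V$ satisfies (d), each edge has at most one end in $\V$. Summing degrees over $\V$,
\[
(1-\varepsilon)L^2\left(|\V|-o(B_n)\right)\leq B_n\E X_2=\left(\tfrac12+o(1)\right)L^2B_n.
\]
Since $\varepsilon$ is arbitrary, the bound follows.
\end{proof}

\subsection{Effective collections in matching problems}\label{sec:matching}

We now ask the same questions about effectiveness. The next definition and the two lemmata after it apply to every $\K$.

\begin{definition}
A non-empty set $\V\subseteq\Pi$ is \textbf{attainable} if it is an effective top-partition collection for some problem. A set of partitions is \textbf{separated} if, for any two distinct members $\pi$ and $\pi'$, some coalition of $\pi\setminus\pi'$ is disjoint from some coalition of $\pi'\setminus\pi$.
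\end{definition}

\begin{lemma}\label{lem:orders}
A non-empty set $\V\subseteq\Pi$ is attainable if and only if there are linear orders on $\V$, one for each agent, under which every member of $\V$ is defended against every other. Every attainable set is separated.
\end{lemma}

\begin{proof}
If $\V$ is effective, restrict the preferences to $\V$ and break ties. This preserves all strict comparisons. Conversely, given the linear orders, put $\V$ on top. Finally, a coalition that defends $\pi$ against $\pi'$ has no member in common with one that defends $\pi'$ against $\pi$.
\end{proof}

Separation ignores the requirement that each agent's comparisons be transitive. The second lemma shows that transitivity can be met whenever one of the two disjoint coalitions can be taken to be the leading one.

\begin{lemma}\label{lem:priority}
Fix a priority order and a non-empty set $\V\subseteq\Pi$. Suppose that, whenever $\pi,\pi'\in\V$ are distinct and their leading coalition $S$ belongs to $\pi$, some coalition of $\pi'\setminus\pi$ is disjoint from $S$. Then $\V$ is attainable.
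\end{lemma}

\begin{proof}
Use the priority rankings with $F(S)=S$, in which each coalition is supported by its members and opposed by all outsiders. For $\pi$, $\pi'$ and $S$ as in the statement, the members of $S$ prefer $\pi$ and everyone else prefers $\pi'$. So $S$ defends $\pi$ against $\pi'$, and any coalition of $\pi'\setminus\pi$ disjoint from $S$ defends $\pi'$ against $\pi$. Apply Lemma \ref{lem:orders}.
\end{proof}

Two partitions \emph{differ by an exchange} if $\pi\setminus\pi'=\{ab,cd\}$ and $\pi'\setminus\pi=\{ac,bd\}$ for four distinct agents $a,b,c,d$.\footnote{We abbreviate the coalition $\{a,b\}$ as $ab$.}

\begin{theorem}\label{thm:matching}
Suppose that every coalition in $\K$ has at most two members. For a non-empty set $\V\subseteq\Pi$, the following are equivalent:
\begin{enumerate}[(a)]
\item $\V$ is attainable;
\item $\V$ is separated;
\item no member of $\V$ is a dissolution of another, and no two differ by an exchange.
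\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:orders}, (a) implies (b). In a dissolution or an exchange, each coalition of $\pi\setminus\pi'$ meets each coalition of $\pi'\setminus\pi$, so (b) implies (c).

Assume (c), and take a priority order in which singletons come first. Let $\pi,\pi'\in\V$ be distinct, with leading coalition $S\in\pi$. By Lemma \ref{lem:priority}, it suffices to rule out that every coalition of $\pi'\setminus\pi$ meets $S$. Suppose that this happens.
\begin{enumerate}
\item[\textbf{1.}] $\boldsymbol{S=\{a\}}$\textbf{.} Then $\pi'\setminus\pi$ consists of one coalition, which must be a pair $ab$. Hence $\pi\setminus\pi'=\{\{a\},\{b\}\}$, and $\pi$ is a dissolution of $\pi'$.
\item[\textbf{2.}] $\boldsymbol{S=ab}$\textbf{.} As singletons come first, $\pi$ and $\pi'$ have the same singletons, so both differences consist of pairs. Since $ab\notin\pi'$, we get $\pi'\setminus\pi=\{ac,bd\}$ for two further agents $c$ and $d$. Hence $\pi\setminus\pi'=\{ab,cd\}$, which is an exchange.
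\end{enumerate}
Both cases contradict (c).
\end{proof}

In particular, the attainable sets of perfect matchings are exactly the non-empty independent sets of the flip graph, which joins two perfect matchings when they differ by an exchange \citep[see][]{cioaba}. In marriage problems this graph is bipartite, which has the following consequence.

\begin{corollary}\label{cor:marriage}
Let there be $m\geq2$ men and $m$ women, and let $\K$ consist of all singletons and all man--woman pairs. The largest attainable set of perfect matchings has exactly $m!/2$ members. Moreover, some attainable set contains at least a quarter of all matchings.
\end{corollary}

\begin{proof}
Order the men and the women. A matching is a bijection between two ordered sets, its matched men and its matched women, and so it has a sign. An exchange keeps these two sets and reverses the sign. A dissolution changes the parity of the number of couples. The sign and this parity therefore split $\Pi$ into four classes satisfying (c) of Theorem \ref{thm:matching}. One of them has at least $|\Pi|/4$ members, and the $m!/2$ perfect matchings of positive sign form an attainable set.

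Conversely, swapping the partners of two fixed men divides the perfect matchings into $m!/2$ pairs, each differing by an exchange. An attainable set has at most one member in each pair.
\end{proof}

The following example displays the rankings behind this result.

\begin{example}
Let the men be $1,2,3$ and the women $4,5,6$. The perfect matchings of positive sign are $\pi_1=\{14,25,36\}$, $\pi_2=\{15,26,34\}$ and $\pi_3=\{16,24,35\}$. If the first pairs in the priority order are $14$ and $15$, Lemma \ref{lem:priority} gives the rankings in Table \ref{tab:marriage}. Coalition $14$ defends $\pi_1$ against both other matchings. Matching $\pi_2$ is defended by $26$ against $\pi_1$ and by $15$ against $\pi_3$. Matching $\pi_3$ is defended by $35$ against $\pi_1$ and by $24$ against $\pi_2$. \hfill$\Diamond$
\end{example}

\begin{table}[ht!]
\centering\small
\begin{tabular}{cccccc}\hline
$\boldsymbol{1}$&$\boldsymbol{2}$&$\boldsymbol{3}$&$\boldsymbol{4}$&$\boldsymbol{5}$&$\boldsymbol{6}$\\ \hline
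$\pi_1$&$\pi_3$&$\pi_3$&$\pi_1$&$\pi_2$&$\pi_3$\\
$\pi_2$&$\pi_2$&$\pi_2$&$\pi_3$&$\pi_3$&$\pi_2$\\
$\pi_3$&$\pi_1$&$\pi_1$&$\pi_2$&$\pi_1$&$\pi_1$\\
$\vdots$&$\vdots$&$\vdots$&$\vdots$&$\vdots$&$\vdots$\\ \hline
\end{tabular}
\caption{\small An effective collection containing half of the perfect matchings.}
\label{tab:marriage}
\end{table}

\subsection{Effective collections with unrestricted coalitions}\label{sec:general}

With larger coalitions, transitivity becomes a real constraint. Unless $\mathrm{P}=\mathrm{NP}$, attainability has no characterization that can be checked in polynomial time.

\begin{theorem}\label{thm:np}
Let all coalitions be admissible. Given $N$ and an explicit list $\V$ of partitions of $N$, it is NP-complete to decide whether $\V$ is attainable.
\end{theorem}

\begin{proof}
The linear orders in Lemma \ref{lem:orders} are a certificate, so the decision problem is in NP. We reduce from the following NP-complete problem \citep[problem GT6]{garey}: can the edges of a given graph $G$ be colored with two colors so that no triangle is monochromatic? Let $G$ have vertex set $X$, with $|X|\geq3$.

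A \emph{label} is a triple $(x,y,c)$ with $x,y\in X$ distinct and $c\in\{1,2\}$. Its \emph{owner} is $x$. The labels $(x,y,c)$ and $(y,x,c)$ are \emph{twins}. The agents are the following sets of labels:
\begin{enumerate}[(1)]
\item the empty set and each set consisting of one label;
\item each set of two labels that have different owners and are not twins;
\item the set $\{(x,y,c),(y,z,c),(z,x,c)\}$, for each $c$ and each ordered triple $(x,y,z)$ that forms a triangle of $G$.
\end{enumerate}
No agent contains twins or two labels with the same owner. Let $S_\ell$ be the set of agents containing label $\ell$, and $O_x$ the set of agents containing no label owned by $x$. Then
\[
\pi_x=\{O_x\}\cup\{S_\ell:\ell\text{ is owned by }x\}
\]
is a partition. Let $\V=\{\pi_x:x\in X\}$. The construction takes polynomial time.

Let $x\neq y$. Because of the agents of types (1) and (2), a coalition of $\pi_x$ and a coalition of $\pi_y$ are disjoint only if they are $S_{(x,y,c)}$ and $S_{(y,x,c)}$ for some $c$. In particular, each coalition of $\pi_x$ meets at least two coalitions of $\pi_y$, so the two partitions share no coalition.

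Suppose that $\V$ is attainable. For each unordered pair $xy$, choose a coalition defending $\pi_x$ against $\pi_y$ and one defending $\pi_y$ against $\pi_x$. They are disjoint, so they are $S_{(x,y,c)}$ and $S_{(y,x,c)}$ for some $c$. Give $xy$ this color. If a triangle $xyz$ of $G$ had all its edges of color $c$, the corresponding agent of type (3) would rank $\pi_x\succ\pi_y\succ\pi_z\succ\pi_x$, which is impossible.

Conversely, take a coloring of $G$ with no monochromatic triangle, and color the non-adjacent pairs arbitrarily. Require an agent to prefer $\pi_x$ to $\pi_y$ whenever she contains $(x,y,c)$ and $c$ is the color of $xy$. Each agent faces at most three requirements. Two of them form a cycle only if she contains twins, and three form a cycle only if they come from a monochromatic triangle of $G$. So her requirements extend to a linear order on $\V$. Under these orders $S_{(x,y,c)}$ defends $\pi_x$ against $\pi_y$, where $c$ is the color of $xy$. By Lemma \ref{lem:orders}, $\V$ is attainable.
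\end{proof}

We can still estimate the size of the largest attainable set. We start with a construction that works for every $\K$.

\begin{proposition}\label{prop:code}
Let $k\geq1$, and let $\Pi_{\leq k}$ be the set of partitions in $\Pi$ whose coalitions have at most $k$ members. There is an attainable set $\V\subseteq\Pi_{\leq k}$ with
\[
|\V|\geq\frac{|\Pi_{\leq k}|}{3\,n^k\,k^{2k^2}}.
\]
\end{proposition}

\begin{proof}
Fix $\pi\in\Pi_{\leq k}$. A partition $\pi'\neq\pi$ with $|\pi\setminus\pi'|\leq k$ is obtained by choosing between $1$ and $k$ coalitions of $\pi$ and regrouping their members, of whom there are at most $k^2$. There are thus at most $\Delta=n^k(k^2)^{k^2}$ such partitions.

Join distinct $\pi,\pi'\in\Pi_{\leq k}$ by an edge if $|\pi\setminus\pi'|\leq k$ or $|\pi'\setminus\pi|\leq k$. This graph has average degree at most $2\Delta$. By Tur\'an's theorem, it has an independent set $\V$ with $|\V|\geq|\Pi_{\leq k}|/(2\Delta+1)$.

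Take any priority order and distinct $\pi,\pi'\in\V$ with leading coalition $S\in\pi$. The set $\pi'\setminus\pi$ has more than $k$ pairwise disjoint coalitions, and $|S|\leq k$, so one of them is disjoint from $S$. Lemma \ref{lem:priority} applies.
\end{proof}

The opposite bound rests on two lemmata. The first treats coalitions of equal size. Fix $k$. Let $p_j$ be the number of partitions of a set of $jk$ agents into $j$ coalitions of size $k$, and let $\rho_j$ be the largest fraction of these partitions that a separated set can contain. Then $\rho_1=1$ and $\rho_j>0$ for all $j$. The lemma says that, as long as $j$ is small enough relative to $k$, each additional coalition reduces this fraction by a factor exponential in $k$.

\begin{lemma}\label{lem:equal}
For each $j\geq2$,
\[
\rho_j\leq 2\,j^{2j}\left(\tfrac34\right)^k\rho_{j-1}.
\]
Consequently, if $k\geq40$ and $1\leq j\leq k/(20\log k)$, then $\rho_j\leq e^{-(j-1)k/6}$.
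\end{lemma}

\begin{proof}
Let $W$ be a set of $jk$ agents, and let $\V$ be a separated set of $\rho_jp_j$ partitions of $W$ into coalitions of size $k$. Put $M=\rho_{j-1}/\rho_j$. Draw a random coalition $S$ by choosing a member of $\V$ uniformly and then one of its $j$ coalitions uniformly.

First we show that the distribution of $S$ is spread out. Fix $A\subseteq W$ with $|A|=k$. Deleting $A$ from the members of $\V$ that contain it leaves a separated set of partitions of $W\setminus A$, so there are at most $\rho_{j-1}p_{j-1}$ such members. Since $jp_j=\binom{jk}{k}p_{j-1}$,
\[
\Pr(S=A)\leq\frac{\rho_{j-1}p_{j-1}}{j\rho_jp_j}=M\binom{jk}{k}^{-1}.
\]
Hence, for every $U\subseteq W$,
\begin{equation}\label{eq:spread}
\Pr(S\subseteq U)\leq M\binom{|U|}{k}\binom{jk}{k}^{-1}\leq M\left(\frac{|U|}{jk}\right)^k.
\end{equation}

Next we compare two estimates of one probability, following the sampling idea of \cite{alon}. Let $S_0,S_1,\ldots,S_j$ be independent copies of $S$, and let $Y=S_1\cup\cdots\cup S_j$. For any $\pi,\pi'\in\V$, some coalition of $\pi$ is disjoint from some coalition of $\pi'$. This holds by separation if $\pi\neq\pi'$, and because $j\geq2$ if $\pi=\pi'$. So $\Pr(S_0\cap S_1=\emptyset)\geq j^{-2}$. By Jensen's inequality,
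\begin{equation}\label{eq:jensen}
\Pr(S_0\cap Y=\emptyset)=\E\left[\Pr(S_0\cap S_1=\emptyset\mid S_0)^j\right]\geq j^{-2j}.
\end{equation}
On the other hand, \eqref{eq:spread} and a union bound over the at most $2^{jk}$ sets $U\subseteq W$ with $|U|\leq jk/4$ give
\[
\Pr(|Y|\leq jk/4)\leq 2^{jk}\left(M4^{-k}\right)^j=\left(M2^{-k}\right)^j.
\]
Conditional on any value of $Y$ with $|Y|>jk/4$, the probability that $S_0\subseteq W\setminus Y$ is at most $M(3/4)^k$, again by \eqref{eq:spread}. Together with \eqref{eq:jensen}, this yields
\[
j^{-2j}\leq\left(M2^{-k}\right)^j+M\left(\tfrac34\right)^k.
\]
If $M\leq2^k$, the first term on the right is at most $M2^{-k}$, and therefore $j^{-2j}\leq2M(3/4)^k$. If $M>2^k$, this last inequality holds trivially. Substituting $M=\rho_{j-1}/\rho_j$ proves the first claim.

For the second, let $2\leq i\leq j\leq k/(20\log k)$. Then $i^{2i}\leq e^{k/10}$. Since $\log(4/3)-1/10-1/6>1/50$ and $k\geq40$, we have $2i^{2i}(3/4)^k\leq e^{-k/6}$. Multiplying over $i=2,\ldots,j$ completes the proof.
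\end{proof}

The second lemma records two routine facts that identify $\log n$ as the relevant coalition size. As before, $X_t$ counts the coalitions of size $t$ and $re^r=n$.

\begin{lemma}\label{lem:typical}
For large $n$, a uniformly random partition of $N$ satisfies:
\begin{enumerate}[(a)]
\item with probability at least $1/2$, no coalition has more than $4\log n$ members;
\item for $k=\lfloor r\rfloor$, $\Pr(X_k\leq k)\leq e^{-\sqrt n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
If a power series $H$ has non-negative coefficients, its coefficient $[z^n]H$ is at most $H(r)/r^n$. So, by \eqref{eq:bell}, for large $n$ and every such $H$,
\begin{equation}\label{eq:coefficient}
\frac{n!\,[z^n]H}{B_n}\leq \frac{n\,H(r)}{\exp(e^r-1)}.
\end{equation}
By the exponential formula, the left side equals $\E X_t$ when $H(z)=(z^t/t!)\exp(e^z-1)$. Thus $\E X_t\leq nr^t/t!$, and
\[
\sum_{t>4\log n}\E X_t\leq n\cdot n^{-4}\sum_{t\geq0}\frac{(er)^t}{t!}\leq n^{e-3}.
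\]
This tends to zero, which proves (a).

The left side of \eqref{eq:coefficient} equals $\E e^{-X_k}$ when $H(z)=\exp\left(e^z-1-(1-e^{-1})z^k/k!\right)$. Since $r^k/k!\geq k^k/k!\geq2^{k-1}$, Markov's inequality gives
\[
\Pr(X_k\leq k)\leq e^k\,\E e^{-X_k}\leq e^k\,n\exp\left(-2^{k-2}\right).
\]
Now (b) follows because $2^k=n^{\log2+o(1)}$ and $\log2>1/2$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:size}
Let all coalitions be admissible, and let $f(n)$ be the maximum size of an effective top-partition collection over all problems with $n$ agents. For all sufficiently large $n$,
\[
\frac{(\log n)^2}{121\log\log n}\;\leq\;\log\frac{B_n}{f(n)}\;\leq\;33\,(\log n)^2\log\log n.
\]
In particular, $f(n)=B_n\exp\left(-(\log n)^{2+o(1)}\right)$.
\end{theorem}

\begin{proof}
For the inequality on the right, let $k=\lfloor4\log n\rfloor$. By Lemma \ref{lem:typical}(a), $|\Pi_{\leq k}|\geq B_n/2$. Proposition \ref{prop:code} then gives
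\[
\log\frac{B_n}{f(n)}\leq\log6+k\log n+2k^2\log k=(32+o(1))(\log n)^2\log\log n.
\]

For the inequality on the left, let instead $k=\lfloor r\rfloor$ and $j=\lfloor k/(20\log k)\rfloor$. Let $\V$ be attainable, and hence separated. For $t\geq j$, let $Q_t$ be the set of partitions with exactly $t$ coalitions of size $k$. We claim that
\begin{equation}\label{eq:average}
|\V\cap Q_t|\leq\rho_j|Q_t|.
\end{equation}
Consider the pairs $(\pi,J)$ in which $\pi\in Q_t$ and $J\subseteq\pi$ consists of $j$ coalitions of size $k$. Group these pairs according to $\sigma=\pi\setminus J$. Within a group, $J$ ranges over all $p_j$ partitions into coalitions of size $k$ of the $jk$ agents not covered by $\sigma$. Those $J$ with $\sigma\cup J\in\V$ form a separated set, because $(\sigma\cup J)\setminus(\sigma\cup J')=J\setminus J'$. So in every group, at most a fraction $\rho_j$ of the pairs have $\pi\in\V$. Each $\pi\in Q_t$ occurs in exactly $\binom{t}{j}$ pairs, and \eqref{eq:average} follows.

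Sum \eqref{eq:average} over $t\geq j$, and bound the remaining partitions by Lemma \ref{lem:typical}(b). By Lemma \ref{lem:equal},
\[
\frac{|\V|}{B_n}\leq e^{-(j-1)k/6}+e^{-\sqrt n}.
\]
Since $(j-1)k/6=(1/120+o(1))(\log n)^2/\log\log n$, the proof is complete.
\end{proof}

\section{Beyond myopic expectations}\label{sec:weak}

Effectiveness was introduced as a sufficient condition, but it also describes a solution concept exactly. Following \cite{bfn}, a set $T$ \emph{weak-myopically blocks $\pi$ via $\pi'$} if conditions (i), (ii) and (iv) of Section \ref{sec:model} hold. Nothing is required of the position of the abandoned agents in $\pi'$. The \textbf{weak myopic core} $\mathcal{C}^\omega$ consists of the partitions that are not blocked in this sense.

The ``if'' part of the next theorem is Theorem 6 of \cite{bfn}. We include its short proof.

\begin{theorem}\label{thm:weak}
A non-empty set $\V\subseteq\Pi$ is the weak myopic core of some problem if and only if it is attainable.
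\end{theorem}

\begin{proof}
We first show that, in any problem, $\pi\in\mathcal{C}^\omega$ if and only if $\pi$ is defended against every other partition. Let $\pi'\neq\pi$. If $S$ defends $\pi$ against $\pi'$, every $T$ satisfying (iv) meets $S$ and so violates (i). If no coalition defends $\pi$ against $\pi'$, choose from each coalition of $\pi\setminus\pi'$ an agent who weakly prefers $\pi'$. Her preference is strict, because her coalition changes. The chosen agents weak-myopically block $\pi$ via $\pi'$.

If $\V=\mathcal{C}^\omega$, it follows that each member of $\V$ is defended against every other. After breaking ties, Lemma \ref{lem:orders} shows that $\V$ is attainable.

Conversely, let $\V$ be attainable. Take the orders in Lemma \ref{lem:orders} and put $\V$ on top. Each $\pi\in\V$ is defended against the other members of $\V$, and against each $\pi'\notin\V$ by any coalition of $\pi\setminus\pi'$. No partition outside $\V$ is defended against a member of $\V$. Hence $\mathcal{C}^\omega=\V$.
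\end{proof}

Theorems \ref{thm:matching}, \ref{thm:np} and \ref{thm:size} therefore apply to weak myopic cores. Combined with Theorem \ref{thm:half}, this measures the effect of condition (iii).

\begin{corollary}
Let all coalitions be admissible. Over all problems with $n$ agents,
\[
\max|\mathcal{C}|=\left(\tfrac12+o(1)\right)B_n
\qquad\text{and}\qquad
\max|\mathcal{C}^\omega|=B_n\exp\left(-(\log n)^{2+o(1)}\right).
\]
\end{corollary}

\section{Conclusions}\label{sec:conclusions}

When preferences are unrestricted and agents may stay alone, the myopic core has a single testable implication: it cannot contain both a partition and one of its dissolutions. In matching problems, effectiveness adds only a ban on exchanges of partners, and in marriage problems with all couples admissible it still allows a constant share of all matchings. When all coalitions are admissible, effectiveness is much more demanding. The sets that it allows are NP-complete to recognize, and their maximum share of all partitions is $\exp(-(\log n)^{2+o(1)})$.

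Two questions remain open. The bounds in Theorem \ref{thm:size} differ by a factor of order $(\log\log n)^2$, and we do not know the exact order of $\log(B_n/f(n))$. Also, the reduction in Theorem \ref{thm:np} uses coalitions of unbounded size, so it does not settle the complexity of attainability when coalitions have at most $k$ members for a fixed $k\geq3$.

\end{document}
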